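# The Minimal Bias of Nonnegative Mechanisms for Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much bias is needed to make a differentially private release nonnegative. McGlinchey and Mason proved that the worst case bias of a post-processed Laplace mechanism is bounded away from zero, and asked for its minimal value. We find this value, and an explicit minimiser, for a class of noise distributions containing the Laplace distribution, its integrable scale mixtures and the two-sided geometric distribution. The same function minimises worst case variance among all functions with bounded bias. We then characterise the unimodal noise densities for which bias is bounded away from zero. The Gaussian density is one of them, but it admits no minimiser. Finally, we construct a mechanism for counting queries that is simultaneously optimal for bias and variance among all nonnegative $\varepsilon$-differentially private mechanisms with bounded bias, and we determine the infimal bias of restricted mechanisms.

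## 1. Introduction

Differential privacy [6] is most often achieved by adding noise to the answer to a query. Common choices include Laplace, Gaussian, geometric [9] and staircase [8] noise. Many queries, such as counts and totals, cannot be negative, and a published answer is expected to respect this. Enforcing the constraint introduces bias, which accumulates when many answers are added together.

Liu [14] computed the bias of clipped and truncated Laplace mechanisms, and projections onto constraint sets were analysed in [19]. The cost of nonnegativity in squared error was studied in [1], while [11] relates bias, accuracy and privacy in mean estimation. More recently, deconvolution has been used to build unbiased estimators of functions of a query under Laplace [3], geometric [10] and other noise [5]. These estimators are not required to be nonnegative.

The work closest to ours is that of McGlinchey and Mason [15]. For Laplace noise of scale $b$, they proved that the worst case bias has a positive infimum over nonnegative, square-integrable post-processing functions [15, Proposition 5]. They found the best translated ramp function, whose bias is $0.3517\ldots b$ [15, Theorem 4.1]. They also showed that conditioning on a nonnegative output always causes bias [15, Proposition 6]. They asked for the value of the infimum, for a minimiser if one exists, for the optimal nonnegative mechanism, and for corresponding results on restriction. We answer these questions and extend their lower bound well beyond Laplace noise.

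Our exact solution uses a link with optimal stopping. The first passage argument in Lemma 4.1 is due to Darling, Liggett and Taylor [4] for random walks; see Mordecki [16] for Lévy processes. Salminen [17] studied integral representations of the resulting value functions, and our optimal function can be viewed as the density in such a representation.

*Summary of Contributions*

Our two main results are Theorems 4.3 and 5.1. Theorem 4.3 concerns noise that factors as a difference $M-J$ in the sense of Section 3. It shows that the minimal worst case bias is the unique solution of
$$c=\mathbb E(M-\mathbb EM-c)_+,$$
and that an explicit function attains it without increasing the variance at any query value. For Laplace noise, $c=0.2784\ldots b$.

Theorem 5.1 concerns arbitrary unimodal densities, with no moment assumptions. It gives a necessary and sufficient condition for the conclusion of [15, Proposition 5]. In particular, that conclusion holds whenever the noise is unbounded above. We also show that it can fail without unimodality, and that for Gaussian noise the infimum can be approached only with diverging variance.

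In Section 6 we optimise over the mechanism itself. Theorem 6.1 gives the optimal bias among all nonnegative $\varepsilon$-differentially private mechanisms and, for counts, the optimal variance as well. Proposition 4 gives the sharp bound for restriction.

## 2. Background and Notation

We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. Let $D$ be a set of databases with a symmetric adjacency relation $\sim$, and let $Q:D\to[0,\infty)$ be a query. Its sensitivity is $\sup_{d\sim d'}|Q(d)-Q(d')|$. A mechanism is a family $\{Y_d\}$ of real random variables. It is $\varepsilon$-differentially private if
$$\mathbb P(Y_d\in A)\le e^\varepsilon\,\mathbb P(Y_{d'}\in A)$$
for all $d\sim d'$ and Borel sets $A$. This implies $\mathbb E h(Y_d)\le e^\varepsilon\,\mathbb E h(Y_{d'})$ for Borel $h\ge0$, and it is preserved by deterministic or randomised post-processing.

Until Section 6, we are given a release $q+Z$, where $q\ge0$ is the true answer and $Z$ is noise with a known distribution. A *post-processing function* is any Borel $\phi:\mathbb R\to[0,\infty)$. We put $m_\phi(q)=\mathbb E\,\phi(q+Z)\in[0,\infty]$.

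**Definition 2.1.** The *maximal absolute bias* and *maximal variance* of $\phi$, and the *minimal bias* of $Z$, are
$$B(\phi)=\sup_{q\ge0}|m_\phi(q)-q|,\qquad V(\phi)=\sup_{q\ge0}\operatorname{Var}\phi(q+Z),\qquad \beta(Z)=\inf_\phi B(\phi).$$

Adding a constant to $Z$ does not change $\beta(Z)$, and $\beta(bZ)=b\beta(Z)$ for $b>0$. Randomised post-processing gains nothing, since taking the conditional mean given $q+Z$ preserves the bias and does not increase the variance.

A function on $(0,\infty)$ is *completely monotone* if its derivatives of all orders $n\ge0$ have sign $(-1)^n$ or vanish. By Bernstein's theorem [18, Theorem 1.4], this holds exactly when it is the Laplace transform of a positive measure on $[0,\infty)$.

A *subordinator* is a nondecreasing Lévy process. Let $\mathcal G$ be the class of integrable random variables $J\ge0$ satisfying
$$\frac1{\mathbb E e^{-sJ}}=1+\lambda s+\int_0^\infty(1-e^{-sy})\,\Pi(dy),\qquad s>0, \tag{1}$$
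for some $\lambda\ge0$ and some measure $\Pi$ on $(0,\infty)$. Equivalently, $J$ is distributed as $S_\tau$, where $S$ is a subordinator with drift $\lambda$ and Lévy measure $\Pi$, and $\tau$ is an independent exponential time with mean 1. Conditioning on $\tau$ gives
$$\mathbb EJ=\lambda+\int y\,\Pi(dy),\qquad \operatorname{Var}J=(\mathbb EJ)^2+\int y^2\,\Pi(dy). \tag{2}$$

## 3. Factorable noise and the ramp function

In this section we describe the noise for which we can compute $\beta(Z)$, and construct the function that will turn out to be optimal.

**Definition 3.1.** The noise $Z$ is *factorable* if it is distributed as $M-J$ for independent $M,J\in\mathcal G$.

In the following examples, $M$ and $J$ have the same distribution.

- Laplace noise of scale $b$ has exponential factors, with $\lambda=b$ and $\Pi=0$.
- Two-sided geometric noise, with $\mathbb P(Z=k)\propto a^{|k|}$ on $\mathbb Z$, has factors satisfying $\mathbb P(M\ge k)=a^k$ for $k=0,1,\dots$. Here $\lambda=0$ and $\Pi=\frac a{1-a}\delta_1$.
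- The difference of two independent standard gamma variables of shape $k\in(0,1)$ has $\lambda=0$ and $\Pi(dy)=k\,y^{-1-k}e^{-y}dy/\Gamma(1-k)$.

Standard results supply many more examples, among the geometrically infinitely divisible distributions of [12].

**Proposition 1.** *Let $Z$ be integrable with $\mathbb P(Z=0)=0$. If $Z$ is distributed as $X_\tau$ for a Lévy process $X$ independent of $\tau$, then $Z$ is factorable. In particular, every integrable scale mixture of Laplace distributions is factorable.*

*Proof.* As $Z$ has no atom at 0, $X$ is not compound Poisson. The Wiener–Hopf factorisation [13, Theorem 6.15] states that $M=\sup_{u\le\tau}X_u$ and $J=M-X_\tau$ are independent. It also states that each has a Laplace transform of the form $\kappa(0)/\kappa(s)$, where $\kappa$ is the Laplace exponent of a killed subordinator. This is (1). Independent variables with an integrable difference are integrable, so $M,J\in\mathcal G$.

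A Laplace variable with random scale $\Theta>0$ has characteristic function $g(\xi^2)$, where $g(u)=\mathbb E(1+\Theta^2u)^{-1}$ is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a Bernstein function [18, Theorem 7.3]. As $g(0)=1$, it follows that $1/g-1$ is the Laplace exponent of a subordinator. Let $X$ be Brownian motion with variance parameter 2, time-changed by this subordinator. Then $X_\tau$ has characteristic function $g(\xi^2)$. ∎

**Remark:** By Bernstein's theorem, this covers all symmetric densities with finite mean that are completely monotone on $(0,\infty)$. Examples are those proportional to $e^{-|x|^p}$ with $0<p\le1$, or to $(1+|x|)^{-p}$ with $p>2$.

We next show that the ramp function $x_+$ has a nonnegative unbiased estimator based on $x-J$, and bound its variance.

**Lemma 3.2.** *Let $J\in\mathcal G$ satisfy (1). Define $\rho(x)=0$ for $x<0$ and*
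$$\rho(x)=x+\lambda+\int\min\{x,y\}\,\Pi(dy),\qquad x\ge0. \tag{3}$$
*Then $\mathbb E\rho(x-J)=x_+$ and $\operatorname{Var}\rho(x-J)\le\operatorname{Var}J$ for every $x\in\mathbb R$.*

*Proof.* We have $\int_0^\infty e^{-sx}\min\{x,y\}\,dx=(1-e^{-sy})/s^2$. By (1), the Laplace transform of $\rho$ is therefore $1/(s^2\,\mathbb Ee^{-sJ})$. Hence $x\mapsto\mathbb E\rho(x-J)$, which vanishes for $x<0$, has Laplace transform $1/s^2$ and equals $x_+$ almost everywhere. It is right-continuous, because $\rho$ is nondecreasing and right-continuous. Equality thus holds everywhere.

Put $\rho_2(x)=2\int_{-\infty}^x\rho$. Integrating the identity just proved gives $\mathbb E\rho_2(x-J)=(x_+)^2$. For $x\ge0$, write $k(x)=\rho(x)-x$, so that $0\le k(x)\le\mathbb EJ$. Integrating (3) gives
$$\rho_2(x)=x^2+2xk(x)-\int\min\{x,y\}^2\,\Pi(dy).$$
By (2), it follows that
$$\rho(x)^2-\rho_2(x)=k(x)^2+\int\min\{x,y\}^2\,\Pi(dy)\le\operatorname{Var}J.$$
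For $x<0$ the left side is zero. Hence $\mathbb E\rho(x-J)^2\le(x_+)^2+\operatorname{Var}J$ for all $x$. ∎

## 4. Optimising bias over all post-processing functions

We need two lower bounds. The first shows that limiting the negative bias forces positive bias near $q=0$. Its proof is the optimal stopping argument of [4, 16].

**Lemma 4.1.** *Let $Z=M+R$, where $M\in\mathcal G$ and $R$ is any independent real random variable. Suppose that $m_\phi(q)\ge q-c$ for all $q\ge0$. Then*
$$m_\phi(q)\ge\mathbb E(q+M-\mathbb EM-c)_+\qquad\text{for all }q\ge0.$$

*Proof.* Write $M=S_\tau$, fix $q\ge0$, and let
$$T=\inf\{u\ge0:q+S_u\ge\mathbb EM+c\}.$$
The paths of $S$ are nondecreasing and right-continuous, so the event $A=\{T\le\tau\}$ equals $\{q+M\ge\mathbb EM+c\}$. Given $A$ and $S_T$, the increment $M-S_T$ is distributed as $M$. This follows from the strong Markov property and the lack of memory of $\tau$. Using this fact twice, together with $\phi\ge0$, we obtain
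$$\begin{aligned}m_\phi(q)&\ge\mathbb E[\phi(q+M+R);A]=\mathbb E[m_\phi(q+S_T);A]\\&\ge\mathbb E[q+S_T-c;A]=\mathbb E[q+M-\mathbb EM-c;A].\end{aligned}$$
The last expression is the claimed bound. ∎

The second bound shows that, when the bias is bounded, the maximal variance cannot fall below the variance of the noise.

**Lemma 4.2.** *If $Z$ is integrable and $B(\phi)<\infty$, then $V(\phi)\ge\operatorname{Var}Z$.*

*Proof.* We may assume $V(\phi)<\infty$. Put $\psi(x)=\phi(x)-x$. For all $q\ge0$,
$$\mathbb E|\psi(q+Z)|\le C:=\sqrt{V(\phi)}+B(\phi)+\mathbb E|Z|.$$
Choose $K$ with $p=\mathbb P(|Z|\le K)>0$. For $x\ge K$, integration over $q\in[x-K,x+K+1]$ gives $\int_x^{x+1}|\psi|\le C(2K+1)/p$. Consequently, for fixed $z,z'$ and $L\to\infty$,
$$\frac1L\int_L^{2L}\big(\phi(q+z)-\phi(q+z')\big)dq=z-z'+\frac1L\left(\int_{2L+z'}^{2L+z}\psi-\int_{L+z'}^{L+z}\psi\right)\longrightarrow z-z'.$$
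If $Z'$ is an independent copy of $Z$, then
$$2V(\phi)\ge\mathbb E\,\frac1L\int_L^{2L}\big(\phi(q+Z)-\phi(q+Z')\big)^2dq.$$
Jensen's inequality and Fatou's lemma now give $2V(\phi)\ge\mathbb E(Z-Z')^2=2\operatorname{Var}Z$. ∎

We can now show that a single function meets both bounds.

**Theorem 4.3.** *Let $Z=M-J$ be factorable. Let $c^*\ge0$ be the unique solution of*
$$c=\mathbb E(M-\mathbb EM-c)_+, \tag{4}$$
*and let $\phi^*(x)=\rho(x-\mathbb EM-c^*)$, where $\rho$ is the function (3) associated with $J$. Then:*

1. *$\beta(Z)=B(\phi^*)=c^*$;*
2. *$V(\phi^*)=\operatorname{Var}Z=\min\{V(\phi):B(\phi)<\infty\}$;*
3. *every $\phi$ with $B(\phi)=c^*$ satisfies $m_\phi(q)\ge m_{\phi^*}(q)$ for all $q\ge0$.*

*Proof.* The right side of (4) is continuous, nonnegative and nonincreasing in $c$, so there is exactly one solution. If $B(\phi)<\infty$, Lemma 4.1 with $c=B(\phi)$ and $q=0$ gives
$$B(\phi)\ge m_\phi(0)\ge\mathbb E(M-\mathbb EM-B(\phi))_+.$$
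Hence $B(\phi)\ge c^*$.

Put $t=\mathbb EM+c^*$. Conditioning on $M$ and applying Lemma 3.2 gives $m_{\phi^*}(q)=\mathbb E(q+M-t)_+$. Thus
$$m_{\phi^*}(q)-q=\mathbb E\max\{M-t,-q\}.$$
This is nonincreasing in $q$. It equals $c^*$ at $q=0$ by (4), and tends to $\mathbb EM-t=-c^*$ as $q\to\infty$. This proves statement 1. Statement 3 is Lemma 4.1 with $c=c^*$.

The law of total variance and Lemma 3.2 give
$$\operatorname{Var}\phi^*(q+Z)\le\operatorname{Var}J+\operatorname{Var}(q+M-t)_+\le\operatorname{Var}J+\operatorname{Var}M=\operatorname{Var}Z,$$
since a 1-Lipschitz map cannot increase variance. With Lemma 4.2, this proves statement 2. ∎

**Corollary 1.** *Let $Z$ be Laplace with scale $b$, and let $\omega=0.27846\ldots$ solve $\omega e^{1+\omega}=1$. Then $\beta(Z)=\omega b$, and this value is attained by*
$$\phi^*(x)=\begin{cases}x-\omega b&\text{if }x\ge(1+\omega)b,\\0&\text{otherwise.}\end{cases}$$
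*The mean squared error of $\phi^*(q+Z)$ is at most $(2+\omega^2)b^2$ for every $q\ge0$.*

*Proof.* Equation (4) reads $c=be^{-1-c/b}$. Also, $\rho(x)=x+b$ for $x\ge0$, and $\operatorname{Var}Z=2b^2$. ∎

**Remark:** This $\phi^*$ lies in the square-integrable class of [15], so $\omega b$ is also the infimum considered there. For Laplace noise alone, the lower bound can be obtained by optimising over $q$ in the last inequality of the proof of [15, Proposition 5], and $\phi^*$ agrees with the deconvolution formula $m-b^2m''$ of [3]. The argument of [15] relies on a bounded likelihood ratio. Lemma 4.1 does not, and it applies, for instance, to gamma differences with unbounded densities.

## 5. When is bias inevitable for post-processing?

We now drop factorability and ask for which noise distributions $\beta(Z)>0$.

### 5.1 Bias and unimodal noise

A density is *unimodal* if it is nondecreasing to the left of some point and nonincreasing to the right of it. It need not be bounded, symmetric or continuous.

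**Theorem 5.1.** *Let $Z$ have a unimodal density, and let $r\le\infty$ be the right endpoint of its support. Then $\beta(Z)=0$ if and only if $r<\infty$ and the function*
$$s\longmapsto\frac1{s^2\,\mathbb Ee^{-s(r-Z)}} \tag{5}$$
*is completely monotone on $(0,\infty)$.*

*Proof.* Translate $Z$ so that its density $f$ has a mode at 0. Then $r\ge0$, $f>0$ on $(0,r)$, and $p=\mathbb P(|Z|\le1)>0$. Let $B=B(\phi)\le1$. From $\int\phi f\le B$ and unimodality, we get
$$\int_{-\infty}^0\phi(x)f(x-q)\,dx\le\int_{-\infty}^0\phi f\le B\qquad(q\ge0), \tag{6}$$
$$\int_0^R\phi\le B/f(R)\qquad(0<R<r). \tag{7}$$
For $0\le u<v$, Tonelli's theorem gives
$$\int\phi(x)\,\mathbb P(x-v\le Z\le x-u)\,dx=\int_u^vm_\phi(q)\,dq\le(v-u)(v+1). \tag{8}$$

*Suppose first that $r=\infty$.* For an integer $k\ge1$, taking $[u,v]=[k-1,k+2]$ in (8) shows that $\int_k^{k+1}\phi\le3(k+3)/p$. Since $\sum_{k\ge1}f(k)\le1$, summation by parts shows that there is an integer $R\ge2$, independent of $\phi$, with
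$$\sum_{k\ge R}\frac{3(k+3)}p\big(f(k-1)-f(k+1)\big)\le\frac14.$$
Let $q\in[0,1]$, and split the integral
$$m_\phi(q)-m_\phi(0)=\int\phi(x)\big(f(x-q)-f(x)\big)\,dx$$
at $0$ and $R$. The part over $x<0$ is at most 0 by (6). On $[k,k+1]$ with $k\ge R$, we have $f(x-q)-f(x)\le f(k-1)-f(k+1)$. Therefore
$$q-2B\le m_\phi(q)-m_\phi(0)\le\int_0^R\phi(x)f(x-q)\,dx+\frac14.$$
Integrating over $q\in[0,1]$ and using (7) gives $\frac12-2B\le B/f(R)+\frac14$. Hence
$$\beta(Z)\ge\frac{f(R)}{4+8f(R)}>0.$$

*Next suppose that $r<\infty$ and $B(\phi_n)\to0$.* The integrals $\int_0^{r/2}\phi_n$ are bounded by (7). For each $R>r$, so are the integrals $\int_{r/2}^R\phi_n$: take $[u,v]=[0,R+1]$ in (8) and note that $\mathbb P(-1\le Z\le r/2)>0$. A subsequence of the measures $\phi_n(x)\,dx$ on $[0,\infty)$ therefore converges vaguely to a locally finite measure. By (7), the limit is carried by $[r,\infty)$. Let $\Phi$ be its translate by $-r$, and put $J=r-Z$.

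Let $g$ be continuous with compact support in $(0,\infty)$. By (6),
$$\int g(q)m_{\phi_n}(q)\,dq=\int_0^\infty\phi_n(x)\,\mathbb Eg(x-Z)\,dx+o(1).$$
The function $\mathbb Eg(x-Z)$ is continuous, and it vanishes for large $x$ because $Z\le r$. Passing to the limit gives $\int qg(q)\,dq=\int\mathbb Eg(x+J)\,\Phi(dx)$. As $J>0$ almost surely, this means that
$$\Phi*\mathbb P_J=x_+\,dx, \tag{9}$$
where $\mathbb P_J$ is the distribution of $J$. Thus (5) is the Laplace transform of $\Phi$, and is completely monotone.

*Conversely, suppose that $r<\infty$ and (5) is completely monotone.* Bernstein's theorem and the uniqueness of Laplace transforms give a locally finite measure $\Phi$ satisfying (9). For $\eta>0$, set $\phi(x)=\eta^{-1}\Phi\big((x-r-\eta,x-r]\big)$. Then $m_\phi(q)=\eta^{-1}\int_{q-\eta}^qx_+\,dx$, so $B(\phi)\le\eta$. Hence $\beta(Z)=0$. ∎

The theorem settles the question for the usual noise distributions.

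- We have $\beta(Z)>0$ for Gaussian, generalised Gaussian, staircase, logistic, Student and Cauchy noise.
- We have $\beta(Z)=0$ for uniform noise on $[0,1]$ and for the sum of two independent such variables. Here (5) equals $s^{-1}(1-e^{-s})^{-1}$ and $(1-e^{-s})^{-2}$ respectively.
- We have $\beta(Z)>0$ for the truncated Laplace noise of [7], with density proportional to $e^{-|x|/b}$ on $[-A,A]$, whenever $A>b$. Indeed, (9) would make $qe^{-q/b}$ proportional to $\int_{[0,q]}e^{-x/b}\,\Phi(dx)$ for almost all $q\in(0,A)$. The latter function is nondecreasing and the former is not.

**Remark:** Bias is also bounded away from zero for integer queries with discrete Gaussian noise, or any unimodal integer noise $Z$ that is unbounded above. Let $U$ be independent and uniform on $[0,1)$. If $\phi$ has absolute bias at most $B$ at all integers $q\ge0$, then $\phi(\lfloor\cdot\rfloor)$ has maximal absolute bias at most $B$ for the noise $Z+U$, because $\lfloor q+U\rfloor$ has mean $q$. So $B\ge\beta(Z+U)>0$.

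For restriction, [15] needs only an everywhere positive density. The next result shows that this assumption cannot replace unimodality in Theorem 5.1.

**Proposition 2.** *There is a symmetric $Z$ with finite variance and an everywhere positive density such that $\beta(Z)=0$.*

*Proof.* For $n\ge1$, let $I_n=[-n^2-1/n,-n^2]$ and $w_n=Ce^{-n^2}$, with $C$ chosen so that $\sum w_n=1/4$. Let $Z$ be the mixture giving weight $1/2$ to the standard normal distribution, and weight $w_n$ to each of the uniform distributions on $I_n$ and $-I_n$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For $L>0$, put $g(x)=x\chi(x/L)$ and $h(x)=x_+-g(x)$. Both are nonnegative, and $h$ is Lipschitz, at most $2L$, and supported in $[0,2L]$. Since $\sup|g''|=O(1/L)$, Taylor's theorem gives $|\mathbb Eg(q+Z)-g(q)|\le C'/L$, with $C'$ independent of $q$ and $L$.

Let $\phi_n(x)=g(x)+h(x+n^2)/w_n$, and consider the mean of its second term at $x=q+Z$. The mixture component on $I_n$ contributes $h(q)+O(1/n)$, uniformly in $q\ge0$. The other components contribute only when $Z\le2L-n^2$. For large $n$, their total contribution is thus at most
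$$\frac{2L}{w_n}\Big(e^{-(n^2-2L)^2/2}+\sum_{k>n}w_k\Big),$$
which tends to 0. As $g(q)+h(q)=q$, we get $\beta(Z)\le C'/L$ for every $L$. ∎

### 5.2 Bias and the Gaussian mechanism

For factorable noise, a minimiser exists and does not increase the variance. Gaussian noise behaves quite differently.

**Proposition 3.** *Let $Z$ be Gaussian with mean 0 and variance $\sigma^2>0$. Then $\beta(Z)\ge2\sigma/15$, and no $\phi$ attains $\beta(Z)$. If $B(\phi_n)\to\beta(Z)$, then $\operatorname{Var}\phi_n(Z)\to\infty$.*

*Proof.* Take $\sigma=1$, with density $\gamma$. Since $e^{q^2/2}m_\phi(q)=\int\phi(x)e^{qx}\gamma(x)\,dx$, Hölder's inequality gives
$$m_\phi(2/3)^3\le e^{4/3}\,m_\phi(0)^2\,m_\phi(2).$$
If $B(\phi)\le2/15$, then $(8/15)^3\le e^{4/3}(2/15)^2(32/15)$. This says that $4\le e^{4/3}$, which is false. So $\beta(Z)\ge2/15$.

The bias of the ramp function is $e_0(q)=\mathbb E(q+Z)_-$. It belongs to $C_0[0,\infty)$, so in particular $\beta(Z)<\infty$. Suppose that $B(\phi)=\beta(Z)$. Then $\phi$ is not zero almost everywhere, so it is bounded below by a positive constant on some bounded Borel set $F$ of positive measure.

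Consider the functions $m_\psi(q)=\mathbb E\psi(q+Z)$, where $\psi$ is bounded, of either sign, and vanishes outside $F$. We claim that they are dense in $C_0[0,\infty)$. If a finite signed measure $\nu$ on $[0,\infty)$ annihilates them all, then $\nu*\gamma=0$ almost everywhere on $F$. This function is analytic, so it vanishes identically, and taking Fourier transforms gives $\nu=0$. The claim follows from the Hahn–Banach and Riesz theorems.

Choose such a $\psi$ with $\|e_0+m_\psi\|_\infty<\beta(Z)$. For small $s>0$, the function $(1-s)\phi(x)+s(x_++\psi(x))$ is nonnegative. Its maximal absolute bias is at most
$$(1-s)\beta(Z)+s\|e_0+m_\psi\|_\infty<\beta(Z),$$
a contradiction.

Finally, suppose that $B(\phi_n)\to\beta(Z)$ and that the variances are bounded along a subsequence. That subsequence is bounded in $L^2(\gamma)$, so a further subsequence converges weakly to some $\phi\ge0$. Since $\gamma(\cdot-q)/\gamma\in L^2(\gamma)$, we have $m_{\phi_n}(q)\to m_\phi(q)$ along it for every $q$. Then $\phi$ attains $\beta(Z)$, which is impossible. ∎

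## 6. Optimising bias over all mechanisms

We now allow arbitrary mechanisms, and write
$$B=\sup_d|\mathbb EY_d-Q(d)|,\qquad V=\sup_d\operatorname{Var}Y_d.$$
We scale $Q$ to have sensitivity 1; for sensitivity $\Delta$, biases are multiplied by $\Delta$ and variances by $\Delta^2$. For the lower bounds, we assume that
$$\text{there are databases }d_0\sim d_1\sim d_2\sim\cdots\text{ with }Q(d_k)=k. \tag{10}$$
This holds for counts, and for sums of values in $[0,1]$, when adjacency means adding or removing a record.

Let $a=e^{-\varepsilon}$. Let $W$ satisfy $\mathbb P(W=k)\propto a^{|k|}$ on $\mathbb Z$, and let $U$ be independent and uniform on $[0,1)$. Define
$$N_d=\lfloor Q(d)+U\rfloor+W,\qquad c_\varepsilon=\max_{k\in\mathbb N}\frac k{1+e^{k\varepsilon}},\qquad v_\varepsilon=\operatorname{Var}W=\frac{2a}{(1-a)^2}.$$
Up to translation, $W+U$ is a staircase variable [8], called Tulap in [2]. Its density at $z$ is $\mathbb P(W=\lfloor z\rfloor)$, which changes by a factor of at most $e^\varepsilon$ when $z$ moves by at most 1. Hence $N_d=\lfloor Q(d)+W+U\rfloor$ is $\varepsilon$-differentially private. It is also unbiased.

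### 6.1 Bias and variance of general nonnegative mechanisms

The geometric mechanism is known to be optimal for a broad class of expected losses [9]. Neither $B$ nor $V$ is such a loss, so we argue directly. For the variance we use the extremal property of the Tulap distribution function from [2].

**Theorem 6.1.** *Let $\mu=a/(1-a)$, $t=\mu+c_\varepsilon$ and*
$$\phi^*(x)=(x-t)_++\mu\min\{(x-t)_+,1\}.$$

1. *The nonnegative $\varepsilon$-differentially private mechanism $\phi^*(N_d)$ has $B\le c_\varepsilon$ and $V\le v_\varepsilon+\frac14$. If $Q$ is integer-valued, then $V\le v_\varepsilon$.*
2. *Under (10), every nonnegative $\varepsilon$-differentially private mechanism has $B\ge c_\varepsilon$. If $B<\infty$, it also has $V\ge v_\varepsilon$.*

*Proof.* We apply Theorem 4.3 to $W$. Its factor $M$ is geometric with mean $\mu$, and $\mathbb E[M\mid M\ge k]=k+\mu$. Hence
$$\mathbb E(M-\mu-c)_+=\max_{k\ge0}\mathbb E[M-\mu-c;M\ge k]=\max_{k\ge0}a^k(k-c).$$
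This is at most $c$ exactly when $c\ge c_\varepsilon$. So $c^*=c_\varepsilon$, and $\phi^*$ is the function in Theorem 4.3.

The variable $K=\lfloor Q(d)+U\rfloor$ is nonnegative, with mean $Q(d)$ and variance at most $1/4$. It is constant when $Q(d)$ is an integer. Conditioning on $K$ gives $B\le c_\varepsilon$. As $m_{\phi^*}$ is 1-Lipschitz, it also gives $\operatorname{Var}\phi^*(N_d)\le v_\varepsilon+\operatorname{Var}K$. This proves statement 1.

For statement 2, write $Y_k=Y_{d_k}$ and assume $B<\infty$. Then
$$k-B\le\mathbb EY_k\le e^{k\varepsilon}\,\mathbb EY_0\le e^{k\varepsilon}B$$
for every $k$, so $B\ge c_\varepsilon$.

To bound $V$, which we may assume finite, let $H$ be the distribution function of $X=W+U$. It is continuous and strictly increasing, and the form of its density gives
$$H(x+1)=e^\varepsilon H(x)\quad(x\le0),\qquad 1-H(x+1)=e^{-\varepsilon}(1-H(x))\quad(x\ge0). \tag{11}$$
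Define
$$g(x)=-\mathbb E[W;X\le x],\qquad\Psi(x)=\sum_{i\ge1}g(x-i).$$
Since $W=\lfloor X\rfloor$ has mean zero, $g\ge0$. For integers $j$, we have $g(j)=\mathbb E[W;W\ge j]=-\mathbb E[W;W<j]$. Summing the first expression over $j\ge1$ and the second over $j\le0$ gives $\sum_jg(j)=\mathbb EW^2=v_\varepsilon$. Both $g$ and $\Psi$ are affine between consecutive integers, and $\Psi(x+1)-\Psi(x)=g(x)$. Thus $\Psi$ is nondecreasing, with limits $0$ at $-\infty$ and $v_\varepsilon$ at $+\infty$.

Fix $\theta\in(0,1/2)$, and let $s\in[\theta n,(1-\theta)n]$. By Chebyshev's inequality, $\mathbb P(Y_0>s)\to0$ and $\mathbb P(Y_n>s)\to1$ uniformly in $s$ as $n\to\infty$. The distributions of the $Y_k$ have the same null sets. So, for large $n$, we can write $\mathbb P(Y_k>s)=H(x_k(s))$ with $x_k(s)\in\mathbb R$. Differential privacy and (11) give $x_{k+1}(s)\le x_k(s)+1$. Consequently,
$$\sum_{k=0}^{n-1}g(x_k(s))\ge\Psi(x_n(s))-\Psi(x_0(s))=v_\varepsilon-o(1), \tag{12}$$
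uniformly in $s$.

By quantile coupling, we may realise each $Y_k$ as a nonincreasing function of $X$. Then $-\mathbb E[W;Y_k>s]$ is nonnegative for every $s$, and equals $g(x_k(s))$ on the range above. By Fubini's theorem and the Cauchy–Schwarz inequality,
$$\int_{\theta n}^{(1-\theta)n}g(x_k(s))\,ds\le-\int_0^\infty\mathbb E[W;Y_k>s]\,ds=-\operatorname{Cov}(W,Y_k)\le\sqrt{v_\varepsilon V}.$$
Integrating (12) therefore gives $(1-2\theta)(v_\varepsilon-o(1))\le\sqrt{v_\varepsilon V}$. Letting $n\to\infty$ and then $\theta\to0$ shows that $V\ge v_\varepsilon$. ∎

**Remark:** As $\varepsilon\to0$, $c_\varepsilon$ is asymptotic to $\omega/\varepsilon$, the minimal bias of the Laplace mechanism with $b=1/\varepsilon$. For large $\varepsilon$, $c_\varepsilon=1/(1+e^\varepsilon)$ is exponentially smaller.

### 6.2 Bias and restricted mechanisms

The *restriction* of a mechanism $Y_d$ is obtained by conditioning on $Y_d\ge0$. If $Y_d$ is $\varepsilon$-differentially private, its restriction is $2\varepsilon$-differentially private [15, Proposition 2]. We now give the sharp form of [15, Proposition 6] for such mechanisms.

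**Proposition 4.** *Assume (10). Over all unbiased $\varepsilon$-differentially private mechanisms with everywhere positive densities, the infimum of the maximal absolute bias of the restriction is $1/(2\sinh\varepsilon)$. It is not attained.*

*Proof.* If $\mathbb EY=q$, then
$$\mathbb E[Y\mid Y\ge0]-q=\frac{\mathbb EY_-+q\,\mathbb P(Y<0)}{\mathbb P(Y\ge0)}. \tag{13}$$
Put $c=\mathbb E(Y_{d_0})_+=\mathbb E(Y_{d_0})_-$. By differential privacy,
$$1=\mathbb E(Y_{d_1})_+-\mathbb E(Y_{d_1})_-\le(e^\varepsilon-e^{-\varepsilon})c.$$
The bias of the restriction at $d_0$ is thus $c/\mathbb P(Y_{d_0}\ge0)>c\ge1/(2\sinh\varepsilon)$.

For sharpness, fix $\eta\in(0,1)$. Let $I$ be Bernoulli with mean $\eta$, and let $\xi,\xi'$ be exponential with mean 1, all independent of each other and of $N=N_d$. Define
$$Y=N_++\eta\xi-I\,(N_-/\eta+\xi').$$
This is a randomised post-processing of $N$, with mean $q=Q(d)$ and an everywhere positive density. Since $N\ge W$,
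$$\mathbb EY_-\le\mathbb EW_-+\eta=\frac a{1-a^2}+\eta=\frac1{2\sinh\varepsilon}+\eta.$$
The event $Y<0$ requires both $I=1$ and $q-N+\xi'>q$. Hence $\mathbb P(Y<0)\le\eta$, and Markov's inequality gives $q\,\mathbb P(Y<0)\le\eta(\mathbb E|W|+2)$. By (13), the bias of the restriction is nonnegative and at most $1/(2\sinh\varepsilon)+O(\eta)$, uniformly in $d$. ∎

## 7. Conclusions and Discussion

For factorable noise, the bias forced by nonnegativity depends only on the upward factor $M$, through equation (4), and the minimum is reached with no increase in variance. For unimodal densities, Theorem 5.1 identifies exactly when bias is bounded away from zero. For counting queries, one mechanism attains both the smallest worst case bias and the smallest worst case variance compatible with bounded bias.

Some questions remain open. We have not determined $\beta(Z)$ for Gaussian noise, nor the rate at which the variance must grow as this value is approached. For queries that are not integer-valued, Theorem 6.1 gives the optimal bias exactly, but leaves a gap of $1/4$ between the bounds on the variance. It would also be interesting to obtain analogues of Theorem 4.3 for bounded queries and for vector-valued queries constrained to a cone.
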